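# A short proof of the consistency of constant imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete tables are often prepared for supervised learning by writing a fixed number in every empty cell. Josse et al. (2019) proved that this practice is Bayes consistent when a universally consistent learner is applied afterwards. The existing proofs go through local averages or through differential topology. Here, we obtain the whole theorem, including its explicit formula for the regression function, by discarding two null events and applying the tower property. The proof needs no density, no continuity and no assumption on the missing-values mechanism. It only requires that an observed entry equal the imputed constant with probability zero. Under the original assumptions, we also show in which sense the formula holds point by point.

## 1 Introduction

Most learning algorithms expect complete input vectors, while many data sets have gaps. The cheapest remedy is to fill the gaps with a constant, the same one at train and test time. This alters the distribution of the covariates, and the inferential literature therefore advises against it (Little and Rubin, 2002).

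Prediction behaves differently. The main theorem of Josse et al. (2019, Theorem 3 in the revised version) computes the regression function of the target on the imputed input, and deduces that it coincides with the best predictor based on the incomplete input. Le Morvan et al. (2021) and Bertsimas et al. (2024) treat other imputations and mechanisms. All three works give the same explanation: the imputed value reveals that the entry was missing.

In this paper, we show that this explanation is already a proof, and that it yields the explicit formula too. Section 2 fixes the notation and reviews the earlier arguments. Section 3.1 states the theorem, under a weaker hypothesis than the original one. Its proof, which is our main contribution, is Appendix A.1 and depends on no other result of the paper. Sections 3.2 and 3.3 are complements on the pointwise meaning of the formula and on several incomplete variables.

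## 2 Setting and prior art

**Notation.** Vectors are bold and random variables are capitalized. We write $\mathbf X=(X_1,\mathbf Z)$ with $\mathbf Z=(X_2,\dots,X_d)$, and likewise $\mathbf x=(x_1,\mathbf z)$. All functions are measurable.

### 2.1 Supervised learning with a missing covariate

We predict a real target $Y$, with $\mathbb E[Y^2]<\infty$, under the square loss. For any input, the *Bayes predictor* is the conditional expectation of $Y$ given that input, and its expected loss is the *Bayes loss*. A learner trained on i.i.d. pairs is *Bayes consistent* if its expected loss converges to the Bayes loss. It is *universally consistent* if this holds for every distribution of the pairs with $\mathbb E[Y^2]<\infty$.

The vector $\mathbf Z$ is always observed, and $M_1\in\{0,1\}$ equals $1$ when $X_1$ is missing. For a fixed $\alpha\in\mathbb R$, the incomplete and the imputed inputs are

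$$
\widetilde{\mathbf X}=\begin{cases}\mathbf X&\text{if }M_1=0,\\(\mathtt{NA},\mathbf Z)&\text{if }M_1=1,\end{cases}
\qquad\qquad
\mathbf X'=\begin{cases}\mathbf X&\text{if }M_1=0,\\(\alpha,\mathbf Z)&\text{if }M_1=1.\end{cases}
$$

Their Bayes predictors are denoted by $f^\star_{\widetilde{\mathbf X}}$ and $f^\star_{\rm SI}$. We also set

$$
p(\mathbf z)=\mathbb P[M_1=1\mid \mathbf Z=\mathbf z],
$$

$$
f_0(\mathbf x)=\mathbb E[Y\mid \mathbf X=\mathbf x,M_1=0],\qquad
f_1(\mathbf z)=\mathbb E[Y\mid \mathbf Z=\mathbf z,M_1=1].
$$

Such functions are determined only up to null sets. In Section 3.1, any versions may be used.

Our only tool is the *tower property*: if $V$ is a function of $W$, then $\mathbb E[Y\mid V]=\mathbb E\big[\mathbb E[Y\mid W]\mid V\big]$ almost surely.

### 2.2 Background on the existing proofs

**Local averages.** Josse et al. (2019) compute $f^\star_{\rm SI}$ by averaging $Y$ over shrinking balls. On the hyperplane $x_1=\alpha$, this average is a ratio made of four terms. Each term is bounded by a volume estimate, and the limit is found by distinguishing three cases according to the sign of a conditional mean.

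Bertsimas et al. (2024) allow any mechanism, an imputed value depending on $\mathbf z$, and an atom at that value. As they outline it, their argument is again local: it describes the mixture of observed and imputed points near $\mathbf x$. Le Morvan et al. (2021, Section 3.2) report that it is very close to the original proof.

**Transversality.** Le Morvan et al. (2021) consider smooth imputations, which send each missing pattern to a manifold. They use Thom's transversality theorem to control the intersections of these manifolds. They then build, one manifold at a time, a function of the imputed input that equals the Bayes predictor outside null sets. Their statement concerns topologically generic imputations, and so does not address a prescribed constant.

**What we borrow.** The idea behind our proof is not new. In the comments following their theorem, Josse et al. (2019) note that the learner can recognize the imputed value, and that observing it is a null event. Bertsimas et al. (2024) call this recognition "de-imputing", and give the almost sure equality of $\{X_1'=\alpha\}$ and $\{M_1=1\}$ as the intuition for their result. Exhibiting a function of $\mathbf X'$ equal to the Bayes predictor is the strategy of Le Morvan et al. (2021). Our contribution is to turn these observations into a complete proof with no limit, estimate or geometry.

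## 3 Consistency of constant imputation

Josse et al. (2019) work under the following two assumptions.

**Assumption 1 (Regression model).** *The input $\mathbf X$ has a positive continuous density $g$ on $[0,1]^d$. Moreover, $Y=f^\star(\mathbf X)+\varepsilon$, with $f^\star$ continuous and $\varepsilon$ centred and independent of $(\mathbf X,M_1)$.*

**Assumption 2 (Missing at random).** *Given $\mathbf Z$, the variables $M_1$ and $X_1$ are independent. The function $p$ is continuous.*

### 3.1 Imputing a value that is almost never observed is consistent

**Theorem 1.** *Suppose that $\mathbb P[X_1=\alpha,\,M_1=0]=0$, as is the case for every $\alpha$ under Assumption 1. Define*

$$
F(\mathbf x)=f_1(\mathbf z)\,\mathbf 1_{x_1=\alpha}\mathbf 1_{p(\mathbf z)>0}
+\mathbb E[Y\mid\mathbf X=\mathbf x]\,\mathbf 1_{x_1=\alpha}\mathbf 1_{p(\mathbf z)=0}
+f_0(\mathbf x)\,\mathbf 1_{x_1\neq\alpha}. \tag{1}
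$$

*Then $F$ is a version of the regression function $f^\star_{\rm SI}$, and*

$$
f^\star_{\rm SI}(\mathbf X')=f^\star_{\widetilde{\mathbf X}}(\widetilde{\mathbf X})\quad\text{almost surely}. \tag{2}
$$

*Moreover, $\widetilde{\mathbf X}$ is almost surely the vector obtained from $\mathbf X'$ by reading a first coordinate equal to $\alpha$ as $\mathtt{NA}$. Finally, a universally consistent learner, trained and tested on imputed data, is Bayes consistent for the prediction of $Y$ from $\widetilde{\mathbf X}$.*

See Appendix A.1 for the proof. Formula (1) and equality (2) are the two conclusions of the original theorem. Assumption 2 plays no role, so missingness may depend on $X_1$ and on $Y$.

### 3.2 The formula also holds point by point

The original theorem states (1) at every imputed entry. With the usual definition of a regression function, this is what Theorem 1 provides: the function given everywhere by (1) is a version of $f^\star_{\rm SI}$. The original proof also identifies the first and third terms of (1) as limits of averages over balls. We recover these limits, and obtain one for the second term as well.

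Under Assumptions 1 and 2, we use in (1) the continuous versions

$$
\mathbb E[Y\mid\mathbf X=\mathbf x]=f_0(\mathbf x)=f^\star(\mathbf x),\qquad
f_1(\mathbf z)=\frac{\int_0^1 f^\star(t,\mathbf z)\,g(t,\mathbf z)\,\mathrm dt}{\int_0^1 g(t,\mathbf z)\,\mathrm dt}. \tag{3}
$$

For $\mathbf x=(x_1,\mathbf z)$ and $a,b>0$, consider the ellipsoid

$$
B_{a,b}=\Big\{(t,\mathbf u):\ \frac{(t-x_1)^2}{a^2}+\frac{\|\mathbf u-\mathbf z\|^2}{b^2}<1\Big\},
$$

which is a Euclidean ball when $a=b$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\mathbf x$ belong to the support of $\mathbf X'$.*

1. *If $x_1\neq\alpha$ or $p(\mathbf z)>0$, then $\mathbb E[Y\mid\mathbf X'\in B_{a,b}]\to F(\mathbf x)$ as $a,b\to0$.*
2. *If $x_1=\alpha\in[0,1]$ and $p(\mathbf z)=0$, then*
$$\lim_{a\to0}\ \limsup_{b\to0}\ \big|\mathbb E[Y\mid\mathbf X'\in B_{a,b}]-F(\mathbf x)\big|=0.$$

Appendix A.2 contains the proof. The only points of the support left out have $x_1=\alpha\notin[0,1]$ and $p(\mathbf z)=0$. There, (1) conditions on a value outside the support of $\mathbf X$ and is a pure convention.

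The order of the limits in the second statement matters, as a variation on Example 1 of Josse et al. (2019) shows.

**Example 1.** Let $\mathbf X$ be uniform on $[0,1]^2$, with $Y=X_1^2$, $\alpha=1/2$ and $\mathbb P[M_1=1\mid\mathbf X]=|X_2-1/2|^{1/2}$. At $\mathbf x=(1/2,1/2)$, formula (1) gives $1/4$. In the ball of radius $\rho\le 1/2$ around $\mathbf x$, imputed points have mass $\frac43\rho^{3/2}$ and observed points have mass at most $\pi\rho^2$. The average of $Y$ over this ball thus tends to $\mathbb E[X_1^2]=1/3$.

This does not contradict the original proof, which uses no balls at such points.

### 3.3 Several variables may be missing

Now let $\mathbf M\in\{0,1\}^d$ be any random mask. When $M_j=1$, set $\widetilde X_j=\mathtt{NA}$ and $X'_j=\alpha_j$. Otherwise, set $\widetilde X_j=X'_j=X_j$.

**Proposition 2.** *Suppose that $\mathbb P[X_j=\alpha_j,\,M_j=0]=0$ for all $j$. Then $\mathbb E[Y\mid\mathbf X']=\mathbb E[Y\mid\widetilde{\mathbf X}]$ almost surely. For any nonnegative loss, the infimum of the expected loss is the same over functions of $\mathbf X'$ and over functions of $\widetilde{\mathbf X}$.*

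This is proved in Appendix A.3. It covers the extensions that Josse et al. (2019) indicate after their theorem.

**Choice of the constants.** A real random variable has at most countably many atoms. Whatever the distribution of the data, all but countably many values of each $\alpha_j$ are therefore admissible. For a categorical variable, a new category is always admissible.

**Classification.** The loss in Proposition 2 may be the zero-one loss. A universally consistent classifier applied to imputed data is thus Bayes consistent for the incomplete data.

## 4 Discussion and conclusion

The consistency of constant imputation is a statement about the information carried by the input. Proving it in these terms separates the roles of the original assumptions:

- Consistency and formula (1) require only that the imputed constant be observed with probability zero (Theorem 1).
- Continuity, positivity of the density and missingness at random serve only to interpret (1) through local averages (Proposition 1).
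- The number of incomplete variables and the choice of loss make no difference (Proposition 2).

As in the original theorem, the constant does not vary with the sample size and no rate of convergence is obtained. For an imputed value that is an atom of the observed data, we refer to Bertsimas et al. (2024), and for generic smooth imputations to Le Morvan et al. (2021).

## A Proofs of Section 3

### A.1 Proof of Theorem 1

The functions $f_0$ and $f_1$ are the two branches of the Bayes predictor on incomplete data:

$$
\mathbb E[Y\mid\widetilde{\mathbf X}]=f_0(\mathbf X)\mathbf 1_{M_1=0}+f_1(\mathbf Z)\mathbf 1_{M_1=1}. \tag{4}
$$

Indeed, the right-hand side is a function of $\widetilde{\mathbf X}$. It has the same integral as $Y$ over every event $\{\mathbf X\in A,M_1=0\}$ or $\{\mathbf Z\in A',M_1=1\}$, by definition of $f_0$ and $f_1$. Every event determined by $\widetilde{\mathbf X}$ is a disjoint union of two such events.

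The events

$$
\{M_1=0,\ X_1=\alpha\}\qquad\text{and}\qquad\{M_1=1,\ p(\mathbf Z)=0\}
$$

are null: the first by hypothesis, the second because its probability is $\mathbb E[p(\mathbf Z)\mathbf 1_{p(\mathbf Z)=0}]=0$. Outside them:

- if $M_1=0$, then $X_1'\neq\alpha$, so $F(\mathbf X')=f_0(\mathbf X)$;
- if $M_1=1$, then $X_1'=\alpha$ and $p(\mathbf Z)>0$, so $F(\mathbf X')=f_1(\mathbf Z)$.

Hence, almost surely, reading $\alpha$ as $\mathtt{NA}$ recovers $\widetilde{\mathbf X}$, and $F(\mathbf X')=\mathbb E[Y\mid\widetilde{\mathbf X}]$ by (4). Since $\mathbf X'$ is a function of $\widetilde{\mathbf X}$, the tower property gives

$$
\mathbb E[Y\mid\mathbf X']=\mathbb E\big[F(\mathbf X')\mid\mathbf X'\big]=F(\mathbf X')=\mathbb E[Y\mid\widetilde{\mathbf X}].
$$

This proves that $F$ is a version of $f^\star_{\rm SI}$ and that (2) holds.

The imputed pairs are i.i.d. copies of $(\mathbf X',Y)$. The expected loss of a universally consistent learner therefore tends to $\mathbb E[(Y-f^\star_{\rm SI}(\mathbf X'))^2]$, which by (2) is the Bayes loss for $\widetilde{\mathbf X}$. ∎

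### A.2 Proof of Proposition 1

Assumption 1 gives $\mathbb E[Y\mid\mathbf X,M_1]=f^\star(\mathbf X)$. Assumption 2 then gives $\mathbb E[Y\mid\mathbf Z,M_1]=\mathbb E[f^\star(\mathbf X)\mid\mathbf Z]$. This justifies (3), and $f_1$ is continuous because $f^\star$ and $g>0$ are continuous on the compact cube. Extend $f^\star$ continuously to $\mathbb R^d$ by projecting onto the cube.

Write $B=B_{a,b}$ and $w=\mathbb P[M_1=1\mid\mathbf X'\in B]$. The event $\{\mathbf X'\in B\}$ is determined by $\widetilde{\mathbf X}$. Averaging (4) over it and using continuity, we get

$$
\mathbb E[Y\mid\mathbf X'\in B]=(1-w)f^\star(\mathbf x)+w\,f_1(\mathbf z)+o(1)\qquad\text{as }a,b\to0. \tag{5}
$$

It remains to find the limit of $w$. If $x_1\ne\alpha$, then $w=0$ once $a<|x_1-\alpha|$, and (5) tends to $f^\star(\mathbf x)=F(\mathbf x)$.

Suppose now that $x_1=\alpha$. Let $U$ be the open ball of centre $\mathbf z$ and radius $b$, and set

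$$
q=\mathbb P[M_1=1\mid\mathbf Z\in U],\qquad r=\mathbb P[\mathbf X\in B\mid\mathbf Z\in U].
$$

The event $\{\mathbf X'\in B\}$ is the union of $\{\mathbf X\in B\}$ and $\{\mathbf Z\in U,M_1=1\}$, both contained in $\{\mathbf Z\in U\}$. Therefore

$$
w\ge\frac{q}{q+r}\qquad\text{and}\qquad wr\le q.
$$

By continuity of $p$, we have $q\to p(\mathbf z)$ as $b\to0$. To bound $r$, note that $g$ lies between two positive constants. Also, a unit cube contains one orthant of any axis-parallel ellipsoid centred in it with semi-axes at most $1/2$. So for $a,b\le1/2$, the probability $\mathbb P[\mathbf Z\in U]$ is of order $b^{d-1}$. The probability $\mathbb P[\mathbf X\in B]$ is of order at most $ab^{d-1}$, and of exactly that order if $\alpha\in[0,1]$. Thus, for a constant $C$ depending only on $g$ and $d$, we have $r\le Ca$, and also $r\ge a/C$ if $\alpha\in[0,1]$.

If $p(\mathbf z)>0$, then $w\ge q/(q+Ca)\to1$, and (5) tends to $f_1(\mathbf z)=F(\mathbf x)$.

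If $p(\mathbf z)=0$ and $\alpha\in[0,1]$, then $w\le Cq/a\to0$ as $b\to0$ for each fixed $a\le1/2$. Letting $a\to0$ in (5) then gives $f^\star(\mathbf x)=F(\mathbf x)$. ∎

### A.3 Proof of Proposition 2

Let $D$ be the map that, for each $j$, replaces a $j$-th coordinate equal to $\alpha_j$ by $\mathtt{NA}$. Outside the $d$ null events of the hypothesis, $\widetilde{\mathbf X}=D(\mathbf X')$. Every function of $\widetilde{\mathbf X}$ is thus almost surely a function of $\mathbf X'$, and the converse holds by construction. The two infima therefore range over the same set of expected losses.

In particular, $\mathbb E[Y\mid\widetilde{\mathbf X}]$ is almost surely a function of $\mathbf X'$. By the tower property, it equals $\mathbb E[Y\mid\mathbf X']$. ∎
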